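# A Cone Constrained Convex Program: One Inequality for the Error Bound and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Qi, Xu, Yuan and Zhang gave an error bound and three polyhedral outer approximation algorithms for convex programs over the positive semi-definite space tensor cone. We derive the bound and the convergence results from one elementary inequality. Throughout, the program is assumed to have a solution in a given compact region. The error bound, which also needs an interior point, keeps its original form. Convergence of the first two algorithms follows without an interior point. For the third algorithm, which drops constraints, the limit of a convergent run is optimal provided that the grid level tends to infinity. An example shows that this proviso cannot be omitted.

**Keywords** Convex program · Space tensor · Outer approximation · Error bound · Convergence

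## 1 Introduction

Fix an even integer $m\ge 2$ and put $n=\frac12(m+1)(m+2)$. We identify a vector $x=(x_{ij})\in\mathbb R^n$ with the form

$$x(y)=\sum_{i=0}^m\sum_{j=0}^{m-i}x_{ij}\,y_1^iy_2^jy_3^{m-i-j},\qquad y\in\mathbb R^3. \tag{1}$$

For $F\subset\mathbb R^3$, write $\mathcal S(F)=\{x: x(y)\ge0,\ \forall y\in F\}$. Then $\mathcal S=\mathcal S(\mathbb R^3)$ is the positive semi-definite space tensor cone. A least squares problem over this cone was used in [7] to fit diffusion tensors in magnetic resonance imaging. In [6], Qi, Xu, Yuan and Zhang considered the more general program

$$\min\{f(x): g(x)\le0,\ x\in\mathcal S\}, \tag{2}$$

where $f:\mathbb R^n\to\mathbb R$ and the components of $g:\mathbb R^n\to\mathbb R^p$ are convex, hence continuous. They approximated it by

$$\min\{f(x): g(x)\le0,\ x\in R\cap\mathcal S(F)\}, \tag{3}$$

with $R$ compact and $F$ finite.

Their main result is an error bound for (3) in terms of the density of $F$ [6, Theorem 1], together with the convergence of three algorithms [6, Theorems 2–4]. In the two iterative algorithms, $F$ need not become dense. One of them was therefore analyzed by a separate argument, and the proof for the other was omitted.

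In this paper, we show that no separate argument is needed. The observation is that, at every point of the grid being searched, either the present iterate or a later one is nonnegative. Proposition 1 turns this into a lower bound for the present iterate. The error bound comes from the case in which the two iterates coincide, and convergence comes from taking a limit.

The ingredients are classical. The nearest point estimate is that of [6] and is standard in semi-infinite programming; see [11]. Comparing an iterate with a later one goes back to the cutting plane methods of [1, 2, 5]. Section 2 contains the proofs, which use no result from these papers. Section 3 compares them with the earlier proofs. All norms are Euclidean.

## 2 The Error Bound and Polyhedral Outer Approximation Algorithms

### 2.1 Two Assumptions

We use the assumptions of [6] in the following form. The differentiability assumed there is not needed.

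**Assumption A** Some interior point $\hat x$ of $\mathcal S$ satisfies $g(\hat x)\le0$.

**Assumption B** The compact set $R$ contains an optimal solution $x^*$ of (2).

Under Assumption B, the feasible set of (3) is compact and contains $x^*$. Hence (3) has an optimal solution, and each optimal solution $x_F$ satisfies

$$x\in R,\qquad g(x)\le0,\qquad f(x)\le f(x^*). \tag{4}$$

These conditions pass to limits. A point of $\mathcal S$ satisfying (4) is optimal for (2), with or without the extra constraint $x\in R$. Thus, *a solution of (3), or a limit of such solutions, is optimal for (2) as soon as it lies in $\mathcal S$.*

### 2.2 Defining Surfaces

By a defining surface we mean a compact set $\Omega\subset\mathbb R^3\setminus\{0\}$ that meets every line through the origin. This covers the surfaces of [6], which are the boundaries of compact convex neighborhoods of the origin and the half cube

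$$D=\{y\in[-1,1]^3: y_i=1\text{ for some }i\}.$$

For $x\in\mathbb R^n$ and a nonempty finite set $E\subset\Omega$, put

$$\phi(x)=\min_{y\in\Omega}x(y),\qquad \rho(E)=\max_{y\in\Omega}\operatorname{dist}(y,E).$$

Since $x(ty)=t^mx(y)$ and $m$ is even, $x\in\mathcal S$ if and only if $\phi(x)\ge0$. Under Assumption A, the form $\hat x(y)-\delta\|y\|^m$ lies in $\mathcal S$ for small $\delta>0$, so $\phi(\hat x)>0$.

The expression (1) is a polynomial in $(x,y)$, so it is Lipschitz on bounded sets. Fix $M>0$, depending only on $R$ and $\Omega$, such that

$$|u(y)-w(z)|\le M\big(\|y-z\|+\|u-w\|\big),\qquad u,w\in R,\quad y,z\in\Omega. \tag{5}$$

**Proposition 1** *Let $E\subset\Omega$ be finite and nonempty, and let $u,v\in R$. If $\max\{u(z),v(z)\}\ge0$ for all $z\in E$, then*

$$u(y)\ge-M\big(\rho(E)+\|u-v\|\big),\qquad\forall y\in\Omega. \tag{6}$$

*Proof* Take $z\in E$ with $\|y-z\|\le\rho(E)$, take $w\in\{u,v\}$ with $w(z)\ge0$, and apply (5). □

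### 2.3 The Error Bound

The following is Theorem 1 of [6].

**Theorem 1** *Let Assumptions A and B hold, and let $F$ be a nonempty finite subset of a defining surface $\Omega$. Then (3) is solvable. Let $x_F$ be any of its optimal solutions. If $\phi(x_F)\ge0$, then $x_F$ is optimal for (2), with or without the constraint $x\in R$. Otherwise,*

$$-\phi(x_F)\le M\rho(F)\qquad\text{and}\qquad 0\le f(x^*)-f(x_F)\le\bar\sigma\,[f(\hat x)-f(x_F)],$$

*where*

$$\bar\sigma=\frac{M\rho(F)}{\phi(\hat x)+M\rho(F)}\in(0,1).$$

*Proof* Section 2.1 gives solvability, the case $\phi(x_F)\ge0$, and $f(x_F)\le f(x^*)$. Let $\phi(x_F)<0$. By (6) with $u=v=x_F$ and $E=F$, we have $0<-\phi(x_F)\le M\rho(F)$, so $0<\bar\sigma<1$. The point $\tilde x=(1-\bar\sigma)x_F+\bar\sigma\hat x$ satisfies $g(\tilde x)\le0$ and

$$\tilde x(y)\ge-(1-\bar\sigma)M\rho(F)+\bar\sigma\phi(\hat x)=0,\qquad\forall y\in\Omega.$$

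Hence $f(x^*)\le f(\tilde x)\le f(x_F)+\bar\sigma[f(\hat x)-f(x_F)]$. □

### 2.4 The Basic Algorithm

The basic algorithm of [6] chooses finite sets $F_k\subset\Omega$ with $\rho(F_k)\to0$ and computes $x^{(k)}=x_{F_k}$.

**Theorem 2** *Under Assumption B, every accumulation point of this sequence is optimal for (2), and $f(x^{(k)})\to f(x^*)$.*

*Proof* By (6), $x^{(k)}(y)\ge-M\rho(F_k)$ on $\Omega$. So every accumulation point lies in $\mathcal S$ and is optimal. As $R$ is compact and $f$ is continuous, the values converge to $f(x^*)$. □

### 2.5 An Iterative Algorithm

Now let $\Omega=D$. We recall the grids of [6]. For $\mu\ge0$, let $P_\mu$ be the set of points on the boundary of $[-1,1]^3$ with all coordinates in $-1+2^{1-\mu}\mathbb Z$, and let $P_{-1}=\emptyset$. The grid $G_\mu\subset D$ consists of one point from each pair $\pm y$ in $P_\mu\setminus P_{\mu-1}$.

For $\mu\ge1$, the points of $P_{\mu-1}$ divide the three faces of $D$ into squares of side $2^{2-\mu}$, whose centers belong to $G_\mu$. Therefore

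$$\rho(G_\mu)\le2^{2-\mu}. \tag{7}$$

**Algorithm 1**

*Step 0* Set $k=0$, $\mu_0=1$ and $F=G_0$. Solve (3) to obtain $x^{(0)}$.

*Step 1* Form $H_k=\{y\in G_{\mu_k}:x^{(k)}(y)<0\}$.

*Step 2* If $H_k=\emptyset$, set $\mu_{k+1}=\mu_k+1$ and $x^{(k+1)}=x^{(k)}$. Otherwise, set $\mu_{k+1}=\mu_k$, replace $F$ by $F\cup H_k$, and solve (3) to obtain $x^{(k+1)}$. In both cases, increase $k$ by one and return to Step 1.

This is Algorithm 1 of [6] with its stopping level $N$ set to infinity, except that we repeat the current iterate whenever the level rises. Repetition does not affect monotonicity, limits or accumulation points. It also lets one statement cover runs in which (3) is solved only finitely often.

**Theorem 3** *Under Assumption B, the iterates of Algorithm 1 lie in $R$ and satisfy $f(x^{(k)})\le f(x^{(k+1)})\le f(x^*)$. Every accumulation point $x^{**}$ of these iterates is optimal for (2).*

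*Proof* The first assertion follows from (4), since $F$ only grows. Each iteration either raises the level or adds to $F$ a new point of the finite set $G_{\mu_k}$. Hence $\mu_k\to\infty$.

For $l>k$, the form $x^{(l)}$ is nonnegative on $H_k$, and $x^{(k)}$ is nonnegative on the rest of $G_{\mu_k}$. By (6) and (7),

$$x^{(k)}(y)\ge-M\big(2^{2-\mu_k}+\|x^{(k)}-x^{(l)}\|\big),\qquad\forall y\in D. \tag{8}$$

Letting $k<l$ tend to infinity along a subsequence converging to $x^{**}$ gives $x^{**}\in\mathcal S$. □

### 2.6 An Iterative Algorithm with Constraint Dropping

**Algorithm 2** Proceed as in Algorithm 1, but when $H_k\neq\emptyset$, replace $F$ by $\{y\in F:x^{(k)}(y)=0\}\cup H_k$.

**Theorem 4** *Let Assumption B hold with $R$ convex, for instance a ball or a cube. Then the iterates of Algorithm 2 lie in $R$ and satisfy $f(x^{(k)})\le f(x^{(k+1)})\le f(x^*)$. If $\mu_k\to\infty$ and $x^{(k)}\to x^{**}$, then $x^{**}$ is optimal for (2).*

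*Proof* All iterates satisfy (4). The finitely many constraints dropped at iteration $k$ hold strictly at $x^{(k)}$. So, for small $t>0$, the point $(1-t)x^{(k)}+tx^{(k+1)}$ is feasible for the program solved by $x^{(k)}$. By convexity,

$$f(x^{(k)})\le(1-t)f(x^{(k)})+tf(x^{(k+1)}),$$

which gives monotonicity. Inequality (8) still holds for $l=k+1$. Letting $k\to\infty$ gives $x^{**}\in\mathcal S$. □

Theorem 4 of [6] has the hypothesis "$N\to\infty$". If this means that the run reaches every stopping level $N$, then it is our hypothesis $\mu_k\to\infty$. If it means only that the stopping test is removed, then the conclusion can fail.

**Example 1** Let $m=2$, $f\equiv0$, $g\equiv-1$ and $R=\{x:\|x\|\le3\}$. Both assumptions hold, and every feasible point of (3) is optimal. Define $q,x^{(k)}\in R$ by

$$q(y)=y_2^2-y_1y_2+y_3^2,\qquad x^{(k)}(y)=q(y)+\frac{(-1)^k}{k+3}\,(y_1^2-2y_2^2).$$

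The points of $G_0\cup G_1$ have coordinates in $\{-1,0,1\}$. Among them, $q$ vanishes at $a=(1,0,0)$ and $b=(1,1,0)$, both in $G_1$. At all the others, $q\ge1$ and hence $x^{(k)}\ge\frac13$. Also,

$$x^{(k)}(a)=-x^{(k)}(b)=\frac{(-1)^k}{k+3}.$$

Thus $\{x^{(k)}\}$ is a run of Algorithm 2 in which $\mu_k=1$ for all $k$, and $F$ equals $G_0,\{b\},\{a\},\{b\},\dots$ in turn. Its limit $q$ is not in $\mathcal S$, since $q(2,1,0)=-1$.

**Remark** Suppose that the same $F$ always yields the same solution of (3), as when $f$ is strictly convex and $R$ is convex. Then every convergent run has $\mu_k\to\infty$. Indeed, with bounded levels only finitely many sets $F$ occur, and hence only finitely many distinct iterates. A convergent run is then eventually constant. But $x^{(k+1)}=x^{(k)}$ forces $H_k=\emptyset$, which raises the level.

## 3 The Other Proofs

### 3.1 The Error Bound

The proof in [6] first uses the concavity of $\phi$ to establish an intermediate error bound with the weight $\sigma=-\phi(x_F)/(\phi(\hat x)-\phi(x_F))$. It then estimates $x_F$ at a minimizer over $\Omega$. Finally, it passes from $\sigma$ to $\bar\sigma$, which requires $\sigma\le\bar\sigma$ and $f(\hat x)\ge f(x_F)$.

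Working pointwise with $\bar\sigma$ removes the concavity, the intermediate bound and the comparison of weights. For Theorem 1 alone this saving is modest, and the two underlying ideas remain those of [6]. Restoring feasibility by moving toward an interior point is an older device [9]. It is also used with a weight fixed in advance in [10, Proposition 2.4].

### 3.2 Convergence

The larger saving is in Theorem 3. The proof in [6] argues by contradiction. It selects a most violated direction, a neighborhood of it, grid points in that neighborhood and two index thresholds, and then combines three $\epsilon/3$ estimates. It also invokes $\mu_{k_i}\ge k_i$, which is not justified there, since several programs may be solved on one level. Here this argument is replaced by $\mu_k\to\infty$ and (8), an instance of the inequality already used for the error bound. The same instance supplies the omitted convergence proof for Algorithm 2.

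Methods with successively refined grids were studied for semi-infinite programs in [4, 8], and the dropping of inactive constraints in [12]. The classical convergence argument in [1] concerns the addition of a most violated constraint. The version in [3, Lemma 2] requires a fixed fraction of the largest violation, a condition that Algorithm 1 does not impose.

The closest argument known to us is [10, Lemma 3.4], stated for strictly convex objectives. It allows additive errors tending to zero in the search for a violator, and extracts convergent subsequences of both iterates and violators. Inequality (8) is a grid counterpart of that argument in which no violators have to be tracked. Our proof of monotonicity in Theorem 4 is the usual segment argument, as in [10, Lemma 3.3].

## References

[1] Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. **19**, 261–281 (1976)

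[2] Cheney, E.W., Goldstein, A.A.: Newton's method for convex programming and Tchebycheff approximation. Numer. Math. **1**, 253–268 (1959)

[3] Harwood, S.M., Papageorgiou, D.J., Trespalacios, F.: A note on semi-infinite program bounding methods. arXiv:1912.01763 (2019)

[4] Hettich, R.: An implementation of a discretization method for semi-infinite programming. Math. Program. **34**, 354–361 (1986)

[5] Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Ind. Appl. Math. **8**, 703–712 (1960)

[6] Qi, L., Xu, Y., Yuan, Y.-X., Zhang, X.: A cone constrained convex program: structure and algorithms. J. Oper. Res. Soc. China **1**, 37–53 (2013)

[7] Qi, L., Yu, G., Wu, E.X.: Higher order positive semi-definite diffusion tensor imaging. SIAM J. Imaging Sci. **3**, 416–433 (2010)

[8] Reemtsen, R.: Discretization methods for the solution of semi-infinite programming problems. J. Optim. Theory Appl. **71**, 85–103 (1991)

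[9] Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271–273 (1975)

[10] Schmid, J., Poursanidis, M.: Approximate solutions of convex semi-infinite optimization problems in finitely many iterations. arXiv:2105.08417 (2021)

[11] Still, G.: Discretization in semi-infinite programming: the rate of convergence. Math. Program. **91**, 53–69 (2001)

[12] Topkis, D.M.: Cutting-plane methods without nested constraint sets. Oper. Res. **18**, 404–413 (1970)
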